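# COPS AND INVISIBLE ROBBERS: SHORT PROOFS FOR THE COST OF DRUNKENNESS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The *invisible cost of drunkenness* of a graph is the ratio between the optimal expected capture times of an adversarial invisible robber and of a randomly walking one. Kehagias, Mitsche and Prałat showed that it is well defined for every finite connected graph with at least two vertices, and that on brooms it approaches any prescribed value in $[2,\infty)$. We give short proofs of both statements. One application of Markov's inequality shows that the two capture times exist and bounds the error made by truncating the game. The same estimate gives the adversarial robber an exactly optimal strategy. On a broom with $n$ vertices and a handle of $\ell$ edges, direct counting shows that the two times are exactly $n-1$ and $\ell^2/(2n)+O(\sqrt{\ell})$.

## 1. Introduction

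In the game of *Cops and Robber*, due to Nowakowski and Winkler [8] and Quilliot [9], a team of cops and a robber take turns moving along the edges of a graph $G$. The least number of cops that can force a capture is the *cop number* $c(G)$. Kehagias and Prałat [5], and then Kehagias, Mitsche and Prałat [3], studied what happens when $c(G)$ cops cannot see the robber but may randomize. The robber is either *adversarial*, delaying capture as much as he can, or *drunk*, following a random walk. The optimal expected capture times are denoted by $ct_i(G)$ and $dct_i(G)$, and $F_i(G)=ct_i(G)/dct_i(G)$ is the *invisible cost of drunkenness*.

The main result of [3], as singled out in its conclusion, has two parts. First, $F_i(G)$ exists for every finite connected graph with at least two vertices [3, Theorems 4.2 and 4.4]. Second, on brooms it approaches every value in $[2,\infty)$ [3, Theorems 6.8 and 6.9, Corollary 6.10]. We reprove these five statements in full. We do not treat the other results of [3], such as the estimates for complete trees and grids.

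For the first part, [3] recasts the adversarial game with simultaneous moves and adapts a general theorem of Gurel-Gurevich [2]. The drunk game receives a separate compactness proof. The later paper [4] restates these results, and both papers provide only $\varepsilon$-optimal strategies for the robber. Here the cops play an optimal strategy of the $m$-turn game and, if it fails, move at random. This costs a factor of at most $1+M/m$, where $M$ depends only on $G$, and the existence of both values follows at once.

For the second part, the adversarial lower bound in [3] optimizes a five-case formula over a three-parameter family of cop strategies, which are taken to be the only reasonable ones. The drunk estimate rests on a theorem about paths from [5]. We replace each argument by a count that applies to every walk of the cop.

Several ingredients come from earlier work. Lemma 2.1 is a form of a result of [5], quoted as Theorem 2.1 in [3]. The observation that a drunk robber on a long path hardly moves is also used in [5]. Tomášek et al. [10] approximate partially observable shortest-path games by depth-limited ones, and to our recollection they too switch to uniformly random play after a cutoff. The limit that produces the optimal cop strategy is the compactness idea of [2, 3] in sequential form. The strategies on the broom are essentially those of [3], and the lower bound in Theorem 4.1 is a special case of Gal's theorem on searching a tree for an immobile hider [1]. None of these results is assumed below. Beyond elementary probability, we use only König's lemma, Kolmogorov's maximal inequality and the minimax theorem for finite games.

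Section 2 fixes the rules. Section 3 proves existence, Section 4 deals with brooms, and Section 5 contains closing comments.

## 2. Preliminaries

Throughout, $G$ is a finite, simple, connected graph with $n\ge2$ vertices, and there are $K=c(G)$ cops. We use the following conventions.

1. In turn $0$ the cops choose their positions $X_0$, and then the robber chooses $Y_0$. In turn $t\ge1$ the cops move to $X_t$, and then the robber moves to $Y_t$. Each of them crosses an edge or stays in place.
2. The *capture time* $T$ is the first turn during which a cop and the robber share a vertex ($T=\infty$ if there is none). For convenience, everybody keeps moving after capture.
3. A *cop strategy* $\sigma$ assigns to each finite sequence of past cop positions a distribution on the legal next moves. A *robber strategy* $\rho$ does the same for the robber, who knows all past moves of both sides.
4. In the adversarial variant, $\mathcal R$ is the set of all robber strategies. In the drunk variant, $\mathcal R$ contains a single strategy: start at a uniformly random vertex and always step to a uniformly random neighbour. The letter $\rho$ always ranges over $\mathcal R$.
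5. The game $\Gamma$ has payoff $u(\rho,\sigma)=E(T)$, which the cops minimize. For $m\geq 1$, the *truncated game* $\Gamma_m$ has payoff $u_m(\rho,\sigma)=E(\min\{T,m\})$. Note that $u_m$ is a polynomial in finitely many of the probabilities defining $\rho$ and $\sigma$, and that $u_m$ increases to $u$ as $m\to\infty$.

A finite two-person zero-sum game with perfect recall has a value, and both players have optimal behavioural strategies, that is, strategies as in item 3 (von Neumann [7], Kuhn [6]). Hence, in either variant, there are a number $v_m=val(\Gamma_m)$ and strategies $\rho_m,\sigma_m$ such that

$$u_m(\rho,\sigma_m)\le v_m\le u_m(\rho_m,\sigma)\qquad\text{for all }\rho,\sigma. \tag{1}$$

We say that the cops *wander* if, in every turn, each of them independently moves to a uniformly random vertex of his closed neighbourhood.

**Lemma 2.1.** *There is $M=M(G)<\infty$ such that, from any position and against any robber strategy, wandering cops need at most $M$ further turns in expectation to capture the robber.*

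*Proof.* The cops have a winning strategy against a visible robber. They can use it from any position by first walking to its starting vertices. By König's lemma, this wins within some number $L=L(G)$ of turns.

In each turn, whatever has happened so far, wandering cops make the move prescribed by this plan with probability at least $n^{-K}$. So each block of $L$ turns contains a capture with conditional probability at least $n^{-KL}$, and we may take $M=Ln^{KL}$. $\square$

## 3. Both Capture Times Exist

The following theorem contains Theorems 4.2 and 4.4 of [3].

**Theorem 3.1.** *In both the adversarial and the drunk variant, the following hold.*

(a) *The game $\Gamma$ has a finite value $v$, and $0\le v-v_m\le M^2/m$ for every $m\geq 1$.*

(b) *The strategy $\rho_k$ guarantees at least $v-M^2/k$ in every $\Gamma_m$ with $m\ge k$.*

(c) *There are strategies $\sigma^*$ and $\rho^*$ with $u(\rho,\sigma^*)\le v\le u(\rho^*,\sigma)$ for all $\rho,\sigma$.*

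*Proof.* Given $\sigma$, let $\sigma^{[m]}$ be the strategy that follows $\sigma$ through turn $m$ and wanders afterwards. By Lemma 2.1 and Markov's inequality,

$$u(\rho,\sigma^{[m]})\le u_m(\rho,\sigma)+M\Pr(T>m)\le\Big(1+\frac Mm\Big)u_m(\rho,\sigma). \tag{2}$$

Using the strategies $\rho_m$ and $\sigma_m^{[m]}$, we get from (1) and (2) that

$$v_m\le\sup_\rho\inf_\sigma u(\rho,\sigma)\le\inf_\sigma\sup_\rho u(\rho,\sigma)\le\Big(1+\frac Mm\Big)v_m .$$

The cops can wander from the start, so $v_m\le M$. The two ends of this chain therefore differ by at most $M^2/m$, which proves (a). Part (b) follows because $u_m(\rho_k,\sigma)\ge u_k(\rho_k,\sigma)\ge v_k$.

For (c), observe that a strategy is a countable list of distributions on finite sets. By the diagonal argument, a subsequence of $(\rho_m,\sigma_m)$ converges entrywise to a pair of strategies $(\rho^*,\sigma^*)$. For $k\le m$ and any $\rho,\sigma$, (1) and (2) give

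$$u_k(\rho,\sigma_m)\le v_m\le u(\rho_m,\sigma^{[k]})\le\Big(1+\frac Mk\Big)u_k(\rho_m,\sigma).$$

Since $u_k$ is a polynomial, passing to the limit along the subsequence yields

$$u_k(\rho,\sigma^*)\le v\le\Big(1+\frac Mk\Big)u_k(\rho^*,\sigma).$$

Now let $k\to\infty$. $\square$

**Definition 3.2.** *The number $v$ is denoted by $ct_i(G)$ in the adversarial variant and by $dct_i(G)$ in the drunk variant.*

Since $c(G)\le n-1$, the drunk robber survives turn $0$ with probability at least $1/n$. Thus $dct_i(G)>0$, and $F_i(G)=ct_i(G)/dct_i(G)$ is well defined.

## 4. The Cost of Drunkenness for Brooms

For $\ell,s\ge1$, the *broom* $B_{\ell,s}$ consists of a path $0,1,\dots,\ell$, called the *handle*, and $s$ further leaves adjacent to $0$, called the *bristles*. We call $0$ the *center* and $\ell$ the *tip*. The broom is a tree with $n=\ell+s+1$ vertices, so there is one cop.

For fixed $0<c\le1$, the graph $B(c,n)$ of [3] is a broom with $\ell=cn+O(1)$. For $c=1$ it is the path $B_{n-2,1}$.

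**Theorem 4.1.** *For all $\ell,s\ge1$ we have $ct_i(B_{\ell,s})=n-1$.*

**Theorem 4.2.** *For all $\ell,s\ge1$ we have $\left|dct_i(B_{\ell,s})-\frac{\ell^2}{2n}\right|\le10\sqrt\ell$.*

Substituting $\ell=cn+O(1)$ gives the statements of [3].

**Corollary 4.3.** *For fixed $0<c\le1$ and $n\to\infty$,*

$$ct_i(B(c,n))=n-1,\qquad dct_i(B(c,n))=(1+o(1))\frac{c^2n}{2},\qquad F_i(B(c,n))\to\frac2{c^2}.$$

*In particular, every $\alpha\in[2,\infty)$ is obtained as a limit, by taking $c=\sqrt{2/\alpha}$.*

*Proof of Theorem 4.1.* For the upper bound, the cop starts at the tip and walks to the center. The robber cannot pass him, so at the end of turn $\ell$ the robber has been caught or is on a bristle. The cop now visits the bristles in uniformly random order, returning to the center after each.

A robber who steps to the center is caught in that turn or the next. So if his bristle is the $i$-th in the order, then $T\le\ell+2i-1$. As $i$ is uniform on $\{1,\dots,s\}$, we get $E(T)\le\ell+s=n-1$.

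For the lower bound, suppose first that the cop starts at a handle vertex $a$. There are $b=\ell-a$ edges between him and the tip, and $w=a+s$ edges on his other side. The robber hides at the tip with probability $b/(b+w)$, and otherwise at a uniformly random bristle. He never moves.

Given $a$, the cop's walk is independent of this choice, so we may fix the walk. We may also assume that it visits the tip and all bristles, since otherwise $E(T)=\infty$. Suppose that it visits exactly $\theta s$ distinct bristles before first reaching the tip, where $0\le\theta\le1$. A walk in a tree crosses each edge of the path between its ends at least once, and every other edge that it uses at least twice. This gives two bounds.

1. The tip is reached at time at least $b+2\theta w$. This is clear if $\theta=0$, and otherwise the time is at least $b+2(a+\theta s)\ge b+2\theta w$.
2. The $i$-th bristle to be visited is reached at time at least $a+2i-1$, with an extra $2b$ if $i>\theta s$. The average over the bristles is therefore at least $w+2(1-\theta)b$.

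When we combine them, $\theta$ cancels:

$$E(T)\ge\frac{b\,(b+2\theta w)+w\,(w+2(1-\theta)b)}{b+w}=b+w=n-1 .$$

Finally, suppose that the cop starts on a bristle. If $s=1$, the robber waits at the tip, at distance $n-1$. If $s\ge2$, he uses the strategy above with $a=0$ on the broom obtained by deleting that bristle. The cop needs at least one turn to reach the center, and any later visit to the deleted bristle amounts to waiting at the center. Hence $E(T)\ge1+(n-2)=n-1$. $\square$

*Proof of Theorem 4.2.* Let $\xi_1,\xi_2,\dots$ be independent uniform signs, independent of $Y_0$. We generate the robber's walk by setting $Y_t=Y_{t-1}+\xi_t$ whenever $Y_{t-1}\in\{1,\dots,\ell-1\}$, and by using fresh randomness elsewhere. Put

$$S_t=\xi_1+\dots+\xi_t,\qquad W=\max_{0\le t\le\ell}|S_t| .$$

Kolmogorov's inequality states that $\Pr(W\ge x)\le\ell/x^2$ for $x>0$. Hence

$$E(W)\le\int_0^\infty\min\{1,\ell/x^2\}\,dx=2\sqrt\ell .$$

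For the upper bound, the cop spends turns $0$ and $1$ at the center and then walks to the tip. If the robber starts at the center or on a bristle, then $T\le1$.

Suppose that he starts at $k\in\{1,\dots,\ell\}$. Until capture he remains on the handle beyond the cop, so $T\le\ell+1$. Moreover $Y_t\le k+S_t$ for $t<T$, because his forced steps from the tip are $-1$. Therefore

$$T-2\le X_{T-1}<Y_{T-1}\le k+W,$$

that is, $T\le k+W+1$. Averaging over the starting vertex gives

$$E(T)\le1+\frac1n\sum_{k=1}^{\ell}\big(k+2\sqrt\ell\big)\le\frac{\ell^2}{2n}+2\sqrt\ell+2 .$$

For the lower bound, the cop's walk is independent of the robber's, so we may again fix it. Let $0\le t<\ell$. The handle vertices that the cop visits in turns $0,\dots,t$ form a possibly empty interval $I$ with at most $t+1$ elements.

Call a handle vertex *safe* if its distance from $I\cup\{0,\ell\}$ exceeds $W$. A robber who starts at a safe vertex $k$ has $Y_j=k+S_j\notin I$ for all $j\le t$, so $T>t$. Of the $\ell+1$ handle vertices, at most $(t+1+2W)+2(W+1)$ are not safe. Since $Y_0$ is uniform and independent of $W$,

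$$\Pr(T>t)\ge\frac{\ell-t-4E(W)-2}{n}.$$

Summing over $t$, we conclude that

$$E(T)\ge\frac1n\sum_{t=0}^{\ell-1}\big(\ell-t-8\sqrt\ell-2\big)\ge\frac{\ell^2}{2n}-10\sqrt\ell .\qquad\square$$

## 5. Conclusion

The existence of $F_i(G)$ comes down to inequality (2), and its value on brooms to counting edges and safe vertices. Besides recovering the main result of [3], these arguments give a rate of convergence for the truncated games, an exactly optimal robber strategy, and the exact adversarial capture time of every broom. They leave two questions unanswered.

1. *Is $F_i(G)\ge2$ for every connected graph with at least two vertices?* This is conjectured in [3]. Together with Corollary 4.3, it would show that the closure of the set of values of $F_i$ is exactly $[2,\infty)$.
2. *For which graphs does some truncated adversarial game already have the value $ct_i(G)$?* Brooms have this property. To see it, note that the cop strategy in Theorem 4.1 gives $v_m\le n-1$, while for large $m$ the lower bound in its proof holds in $\Gamma_m$: a walk that misses a possible hiding place through turn $m$ pays at least $m/n$ on average.

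## References

[1] S. Gal, Search games with mobile and immobile hider, *SIAM J. Control Optim.* 17 (1979), 99–122.

[2] O. Gurel-Gurevich, Pursuit-evasion games with incomplete information in discrete time, *Internat. J. Game Theory* 38 (2009), 367–376; arXiv:0708.2556.

[3] A. Kehagias, D. Mitsche and P. Prałat, Cops and invisible robbers: the cost of drunkenness, *Theoret. Comput. Sci.* 481 (2013), 100–120. Theorem numbers refer to arXiv:1201.0946.

[4] A. Kehagias, D. Mitsche and P. Prałat, The role of visibility in pursuit/evasion games, arXiv:1402.6136 (2014).

[5] A. Kehagias and P. Prałat, Some remarks on cops and drunk robbers, *Theoret. Comput. Sci.* 463 (2012), 133–147; arXiv:1106.2414.

[6] H. W. Kuhn, Extensive games and the problem of information, in *Contributions to the Theory of Games II*, Princeton University Press, 1953, 193–216.

[7] J. von Neumann, Zur Theorie der Gesellschaftsspiele, *Math. Ann.* 100 (1928), 295–320.

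[8] R. Nowakowski and P. Winkler, Vertex-to-vertex pursuit in a graph, *Discrete Math.* 43 (1983), 235–239.

[9] A. Quilliot, *Jeux et points fixes sur les graphes*, Thèse de 3ème cycle, Université de Paris VI, 1978.

[10] P. Tomášek, K. Horák, A. Aradhye, B. Bošanský and K. Chatterjee, Solving partially observable stochastic shortest-path games, in *Proceedings of IJCAI 2021*.
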